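\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{Collapse Rates for Mean Absolute Percentage Error Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the target of a regression problem has a positive density at zero, the
null model is the only one with a finite Mean Absolute Percentage Error
(MAPE). The empirical MAPE can still be minimized, and we determine what this
produces. Linear models collapse to zero at the exact rate $n^{-\gamma}$,
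where $\gamma$ is explicit and can take any value in $[\frac12,1]$. We obtain
their limit distribution for every $\gamma$. Over classes of VC-dimension $V$,
the worst case rate is $(V/n)^{\gamma}$, with a logarithmic factor precisely
when $\gamma=1$. Gaussian kernel MAPE regression collapses locally uniformly
at the rate $n^{-\gamma+o(1)}$. The results extend to relative quantiles of
any level $\tau$, for which Gaussian noise gives $\gamma=2\min(\tau,1-\tau)$.
\end{abstract}

\begin{keyword}
Mean Absolute Percentage Error; Empirical Risk Minimization; Stable Laws;
VC-dimension; Kernel Regression.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A regression model $g$ that will be judged on its relative errors is naturally
fitted by minimizing the average of $|g(x_i)-y_i|/|y_i|$, its Mean Absolute
Percentage Error (MAPE). De Myttenaere, Golden, Le Grand and Rossi
\cite{source} proved that this Empirical Risk Minimization (ERM) is consistent
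when the target $Y$ is bounded away from zero. They also introduced a kernel
version of it, and a family of ``relative quantile'' losses that contains the
MAPE.

Their Proposition 1 describes the opposite situation. If $Y$ has a positive
density at zero, every nonzero prediction has an infinite risk. This covers
exponential targets and all models with additive Gaussian noise, including the
one simulated in \cite{source}. Yet the empirical risk is finite and the
optimizer returns a nonzero model. What is this model, and how does it depend
on the sample size $n$? The usual approach, which compares the empirical risk
with the true one, is not available here.

It is well documented that the MAPE favors low forecasts
\cite{mckenzie,tofallis}. For a positive target with $\E(1/Y)<\infty$, the
optimal forecast is a median of the distribution reweighted by $1/y$
\cite{gneiting}. West \cite{west} points out that this description breaks down
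when the inverse moment is infinite. The usual remedies are to truncate the
distribution \cite{west} or to shift the denominator, as in the framework of
the survey \cite{helgerth}. Limit theorems with heavy tailed weights are known
for means whose weights are independent of the data \cite{kevei}, and for
quantiles whose weights have a tail index in $(1,2)$ \cite{pournaderi}. The
MAPE weights are functions of the target and have no mean. We know of no
earlier rate or limit distribution for MAPE regression in this regime.

Section \ref{sec:setting} states our hypothesis and defines an exponent
$\gamma$ from the one-sided densities of $Y$ at zero. Section \ref{sec:linear}
shows that a fitted linear model, multiplied by $n^\gamma$, has a nonzero
limit in distribution. For $\gamma<1$ the limit solves a maximum entropy
problem perturbed by a stable noise, and for $\gamma=1$ it solves a linear
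program driven by a Poisson process. Section \ref{sec:vc} gives finite sample
bounds for arbitrary classes of finite VC-dimension, without any boundedness
assumption, and proves that they are optimal up to constants. Finally, Section
\ref{sec:kernel} finds the exact exponent for the Gaussian kernel method of
\cite{source}.

\section{General setting and notations}\label{sec:setting}
The observations $(X_i,Y_i)_{1\le i\le n}$ are independent copies of a pair
$(X,Y)$ in $\R^d\times\R$, with $\PP(Y=0)=0$. We write $t^\pm=\max(\pm t,0)$.
Inside an expectation, functions of $x$ are evaluated at $X$.

We fix $\tau\in(0,1)$ and put $r(t)=(1-\tau)t^++\tau t^-$. The relative
quantile loss of \cite{source} and its empirical risk are
\[
l_\tau(t,y)=\frac{r(t-y)}{|y|},\qquad
\widehat L_n(g)=\frac1n\sum_{i=1}^n l_\tau(g(X_i),Y_i).
\]
The MAPE loss is $2l_{1/2}$. The \textbf{gain} of a model is
$\Delta_n(g)=\widehat L_n(0)-\widehat L_n(g)$. For $\tau=\frac12$, the
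training MAPE of $g$ is thus $1-2\Delta_n(g)$.

Let $w(y)=\tau$ for $y>0$ and $w(y)=1-\tau$ for $y<0$. A case by case check
shows that $\psi(t,y)=l_\tau(t,y)-l_\tau(0,y)$ satisfies
\begin{equation}\label{eq:psi}
\psi(t,y)=\frac{r(t)}{|y|}-\min\Big\{\Big(\frac ty\Big)^+,1\Big\}
=-w(y)\frac ty+\Big(\frac ty-1\Big)^+.
\end{equation}
In particular, $\psi\ge-1$ and $|\psi(t,y)-\psi(t',y)|\le|t-t'|/|y|$.

\subsection{Behavior of the target near zero}
Let $F_\pm(t|x)=\PP(0<\pm Y\le t\mid X=x)$. We assume throughout that there
are $A\ge1$, $\alpha\in(0,1)$ and measurable functions $p_\pm:\R^d\to[0,A]$
such that, for $\PP_X$-almost all $x$,
\begin{equation}\label{eq:hyp}
|F_\pm(t|x)-p_\pm(x)\,t|\le At^{1+\alpha},\qquad 0<t\le1.
\end{equation}
This holds if the conditional density is bounded and Hölder on each side of
zero, uniformly in $x$. Then $p_\pm(x)$ are its one-sided limits. Notice that
$F_\pm(t|x)\le2At$ for all $t>0$. We also define
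\begin{align*}
q_\pm(x)&=\int_0^\infty\frac{F_\pm(s|x)-p_\pm(x)\,s\,\I_{s\le1}}{s^2}\,ds,\\
m_\pm(t|x)&=\E\big(\min\{t/|Y|,1\}\,\I_{\pm Y>0}\mid X=x\big).
\end{align*}
The functions $q_\pm$ are bounded. Dropping the subscript means adding the two
sides, as in $p=p_++p_-$. Finally, with $c_E$ denoting Euler's constant, let
\[
\chi(s)=\tfrac\pi2|s|+\mathrm{i}s(\log|s|+c_E),\qquad\chi(0)=0.
\]

\begin{lemma}\label{lem:exp}
For all $t>0$ and $s\in\R$, with constants depending only on $A$ and $\alpha$,
\begin{align}
m_\pm(t|x)&=t\big(p_\pm\log(1/t)+q_\pm\big)+O(t^{1+\alpha}),\label{eq:a}\\
\E\big(|Y|^{-1}\I_{\pm Y>t}\mid x\big)&=p_\pm\big(\log(1/t)-1\big)+q_\pm+O(t^\alpha),\label{eq:b}\\
\E\big(\min\{t/|Y|,1\}^2\mid x\big)&=O(t),\label{eq:c}\\
\E\big(e^{\mathrm{i}s/|Y|}\mid x\big)&=1-p\,\chi(s)+\mathrm{i}sq+O(|s|^{1+\alpha}).\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
For $t>1$ or $|s|>1$ the remainders dominate all the other terms, so let
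$t,|s|\le1$. The identity $m_\pm(t|x)=t\int_t^\infty F_\pm(u|x)u^{-2}du$ gives
\eqref{eq:a}. The left hand side of \eqref{eq:b} equals
$(m_\pm(t|x)-F_\pm(t|x))/t$. That of \eqref{eq:c} equals
$\int_0^12uF(t/u|x)du\le8At$.

For \eqref{eq:d}, write $F(1/u|x)=pu^{-1}\I_{u\ge1}+F_0(u)$. Then
$|F_0(u)|\le2A\min(1,u^{-1-\alpha})$ and $\int_0^\infty F_0=q$. For
$\operatorname{Re}z>0$ and $|z|\le1$, we have
$\int_1^\infty e^{-zu}u^{-1}du=-\log z-c_E+O(|z|)$ and
$|e^{-zu}-1|\le\min(|z|u,2)$. Hence
\[
\E(e^{-z/|Y|}\mid x)-1=-z\int_0^\infty e^{-zu}F(1/u|x)\,du
=z(p\log z+pc_E-q)+O(|z|^{1+\alpha}).
\]
It remains to let $z\to-\mathrm{i}s$.
\end{proof}

For $f\in L^2(\PP_X)$, we introduce the linear functional
\[
\Lambda_n(f)=\frac1n\sum_{i=1}^n\frac{f(X_i)}{|Y_i|}-\E\big(f\,(p\log n+q)\big).
\]
Applying \eqref{eq:d} with $s=f(X)/n$, averaging over $X$ and taking the
$n$-th power gives
\begin{equation}\label{eq:stable}
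\E e^{\mathrm{i}\Lambda_n(f)}\longrightarrow\exp\big(-\E(p\,\chi(f))\big).
\end{equation}
By linearity, finitely many variables $\Lambda_n(f)$ converge jointly to a
stable vector of index one. In particular,
\begin{equation}\label{eq:log}
\frac1n\sum_{i=1}^n\frac{|f(X_i)|}{|Y_i|}=O_P(\log n).
\end{equation}

\subsection{The collapse exponent}
Let us begin with an informal example. If $Y$ is uniform on $[0,1]$, the best
constant for the empirical MAPE is the median of the sample with weights
$1/Y_i$. The $j$-th smallest observation is close to $j/n$, so the $j$
smallest ones weigh about $n\log j$. This is half of the total when
$j\approx\sqrt n$, which suggests a forecast of order $n^{-1/2}$. The same
computation underlies Price's square root law in bibliometrics \cite{price}.
In general, the exponent comes from a balance between the two terms of the
first expression in \eqref{eq:psi}.

\begin{definition}
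For $g\in L^1(\PP_X)$, let $N(g)=\E(p\,r(g))$ and $h(g)=\E(p_+g^++p_-g^-)$.
The \textbf{collapse exponent} of a vector space $G\subset L^1(\PP_X)$ on
which $h$ is not identically zero is
\[
\gamma(G)=\inf\{N(g)/h(g)\;:\;g\in G,\ h(g)>0\}.
\]
\end{definition}

We have $h(g)\le\E(p|g|)\le N(g)/\min(\tau,1-\tau)$ and
\begin{equation}\label{eq:linear}
h(g)-N(g)=\E\big((\tau p_+-(1-\tau)p_-)\,g\big).
\end{equation}
As the right hand side is linear in $g$, it follows that
$\min(\tau,1-\tau)\le\gamma(G)\le1$. Table \ref{tab} lists three cases in
which the infimum is reached at $g=1$ or $g=-1$. Its last row shows that every
value in $[\frac12,1]$ occurs for the MAPE.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Situation & Space $G$ & $\gamma(G)$\\
\midrule
density continuous at zero ($p_+=p_-$) & contains the constants & $2\min(\tau,1-\tau)$\\
positive target ($p_-=0$) & contains the constants & $1-\tau$\\
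MAPE, arbitrary $p_\pm$ & the constants & $\dfrac{\E p_++\E p_-}{2\max(\E p_+,\E p_-)}$\\
\bottomrule
\end{tabular}
\caption{Some values of the collapse exponent.}\label{tab}
\end{table}

A single explanatory variable can change the exponent. If $Y$ is uniform on
$[-1,1]$ and $X$ is its sign, the MAPE exponent is $1$ for constant models and
$\frac12$ for affine ones.

\section{Limit distribution of linear models}\label{sec:linear}
Let $\varphi:\R^d\to\R^k$ satisfy $\E\|\varphi\|^2<\infty$, and let
$g_b=b^T\varphi$. We assume that
\begin{equation}\label{eq:rank}
\E(p|g_b|)>0\quad\text{for all }b\ne0.
\end{equation}
Every $g_b$ with $b\neq0$ then has an infinite risk, although $p$ may vanish
on most of the input space. Let $\gamma$ be the exponent of
$\{g_b:b\in\R^k\}$, and let $\widehat b_n$ be any measurable minimizer of
$\widehat L_n(g_b)$. We write $N(b)$ and $h(b)$ for $N(g_b)$ and $h(g_b)$, and
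put
\[
\mu=\E\big((\tau p_+-(1-\tau)p_-)\varphi\big),\qquad
v=\E\big((\tau q_+-(1-\tau)q_-)\varphi\big).
\]
By \eqref{eq:linear}, $\gamma=1$ if and only if $\mu=0$. The function
\[
D(b)=N(b)-\gamma h(b)=(1-\gamma)h(b)-\mu^Tb
\]
is nonnegative, convex and positively homogeneous. Its zero set $\Cone$ is
therefore a closed convex cone. It is not reduced to $\{0\}$, as $h/N$ reaches
its maximum on the unit sphere, and it equals $\R^k$ when $\gamma=1$.

\subsection{The limit problem}
\paragraph{The case $\gamma<1$}
Fix $u$ in the relative interior of $\Cone$ and let
\[
\xi=\big((1-\tau)\I_{g_u>0}-\tau\I_{g_u<0}\big)\varphi.
\]
Let $W$ be the stable vector with
$\E e^{\mathrm{i}a^TW}=\exp(-\E(p\,\chi(a^T\xi)))$. With $0\log0=0$, we define
\begin{equation}\label{eq:Phi1}
\Phi(b)=\Ent(b)+b^T(W-v),\qquad
\Ent(b)=\E\big(p_+\,g_b^+\log g_b^++p_-\,g_b^-\log g_b^-\big).
\end{equation}

The role of $\xi$ comes from the following fact. Given $b\in\Cone$, we can
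write $u=\epsilon b+b'$ with $\epsilon>0$ and $b'\in\Cone$. As $D(b)$ is
$\frac{1-\gamma}{2}\E(p|g_b|)$ plus a linear function,
$\E(p|g_u|)=\E(p(\epsilon|g_b|+|g_{b'}|))$. So, almost surely on $\{p>0\}$,
either $g_b=0$, or $g_u$ is nonzero and has the sign of $g_b$. In particular,
\begin{equation}\label{eq:sign}
r(g_b)=b^T\xi\quad\text{almost surely on }\{p>0\},\text{ for each }b\in\Cone.
\end{equation}

\paragraph{The case $\gamma=1$}
Let $(x_j,y_j)_j$ be a Poisson process on $\R^d\times\R$ with intensity
$(p_+(x)\I_{y>0}+p_-(x)\I_{y<0})\,\PP_X(dx)\,dy$, and let
$z_j=\varphi(x_j)/y_j$. We define
\begin{equation}\label{eq:Phi2}
\Phi(b)=\sum_j(b^Tz_j-1)^+-b^TT,\qquad
T=v+\lim_{R\to\infty}\sum_{|y_j|\le R}w(y_j)z_j.
\end{equation}
The limit exists almost surely, because the sums over disjoint ranges
$R<|y_j|\le R'$ are independent, with mean $\mu\log(R'/R)=0$ and variance
$O(1/R)$. The number of points with $\|z_j\|>1/\rho$ has mean
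$\rho\,\E(p\|\varphi\|)$. Thus the first sum has finitely many nonzero terms
on each ball.

\begin{prop}\label{prop:unique}
Almost surely, $\Phi$ has a unique minimizer $B$ on $\Cone$, and $\Phi(B)<0$.
In particular $B\ne0$.
\end{prop}
\begin{proof}
Uniqueness relies on a standard remark. Suppose that
$a\mapsto\sup_b(a^Tb-f(b))$ is finite on a Euclidean space. It is then convex,
hence differentiable almost everywhere, and each maximizer $b$ is a
subgradient. So there is at most one maximizer for almost every $a$.

Let $\gamma<1$. The function $\Phi$ is continuous and
\[
\Phi(tb)=t\Phi(b)+h(b)\,t\log t,\qquad t>0.
\]
On the unit vectors of $\Cone$, $h=N/\gamma$ is bounded away from zero. Hence
$\Phi$ is coercive on $\Cone$ and takes negative values near the origin. For
$a$ in the linear span of $\Cone$, $g_a$ vanishes almost surely on
$\{p>0,\ g_u=0\}$, so that
\[
\E(p|a^T\xi|)\ge\min(\tau,1-\tau)\,\E(p|g_a|)\ge c\|a\|
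\]
for some $c>0$. The projection of $W$ on this span has an integrable
characteristic function, hence a density, and the remark applies.

Let $\gamma=1$. For a unit vector $b$ we have $h(b)=N(b)>0$. There are thus
$\epsilon>0$, a sign $\pm$ and a set $I$ with $\E(p_\pm\I_I)>0$ on which
$\varphi$ is bounded and $\pm g_b\ge2\epsilon$. For all unit vectors $b'$ near
$b$,
\[
\frac{\Phi(tb')}{t}\ge-\|T\|+\sum_{x_j\in I,\ \pm y_j>0}
\Big(\frac{\epsilon}{|y_j|}-\frac1t\Big)^+.
\]
The $|y_j|$ in this sum form a homogeneous Poisson process, so the sum of
their inverses diverges, and the right hand side tends to infinity with $t$.
By compactness of the sphere, $\Phi$ is almost surely coercive.

Now condition on the points with $|y_j|\le R$. Since
$\int_0^\infty(1-\cos(s/y))dy=\frac\pi2|s|$, the conditional characteristic
function of $T$ has modulus at most $\exp(-c\|a\|+2R\,\E p)$. So $T$ has a
conditional density. Let $\Phi_R$ be obtained from $\Phi$ by restricting the
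first sum in \eqref{eq:Phi2} to $|y_j|\le R$. By the remark, almost surely,
$\Phi_R$ has a unique minimizer on $\{\|b\|\le\rho\}$ for all integers $R$ and
$\rho$. On each ball $\Phi=\Phi_R$ for large $R$, which gives uniqueness.
Finally, $\Phi(b)=-b^TT$ near the origin and $T\ne0$, so $\min\Phi<0$.
\end{proof}

\subsection{Convergence}
\begin{theorem}\label{thm:linear}
Under \eqref{eq:hyp} and \eqref{eq:rank}, the pair
$\big(n^\gamma\,\widehat b_n,\ n^\gamma\Delta_n(g_{\widehat b_n})\big)$
converges in distribution to $(B,-\Phi(B))$. Both components of the limit are
almost surely nonzero.
\end{theorem}

For $\gamma=1$ we combine point processes and convexity, as Davis, Knight and
Liu \cite{dkl} did for infinite variance autoregressions. Problem
\eqref{eq:Phi2} resembles Chernozhukov's limit for extreme regression
quantiles \cite{chernozhukov}, with a random linear term in place of a fixed
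one. For $\gamma<1$ the rescaled criterion diverges outside $\Cone$, and the
limit is decided by its second order term.

\begin{proof}
The vector $n^\gamma\widehat b_n$ minimizes the convex function
\[
Q_n(b)=-n^\gamma\Delta_n(n^{-\gamma}g_b)
=n^{\gamma-1}\sum_{i=1}^n\psi(n^{-\gamma}g_b(X_i),Y_i).
\]
We claim that $Q_n-D\log n$ converges in distribution, for the topology of
uniform convergence on balls, to a continuous process that equals $\Phi$ on
$\Cone$.

\emph{The claim implies the theorem.} By Skorokhod's representation we may
suppose that the convergence is almost sure. Fix a sphere centered at $B$.
Assume that, along a subsequence, it contains points $b_n$ with
$Q_n(b_n)\le Q_n(B)$. As $Q_n(B)\to\Phi(B)$ and $D\ge0$, a cluster point $b$
of $(b_n)$ satisfies $D(b)=0$ and $\Phi(b)\le\Phi(B)$. This contradicts
Proposition \ref{prop:unique}. By convexity, all the minimizers of $Q_n$
eventually lie inside the sphere. They therefore converge to $B$. Using
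$D\geq0$ and $\min Q_n\le Q_n(B)$, we also get $\min Q_n\to\Phi(B)$.

\emph{Proof of the claim for $\gamma<1$.} We work on a ball $\|b\|\le\rho$.
With $U_n(b)=\Lambda_n(r(g_b))$, the first expression in \eqref{eq:psi} gives
\begin{align*}
Q_n(b)&=U_n(b)+N(b)\log n+\E(q\,r(g_b))-S_n(b),\\
S_n(b)&=n^{\gamma-1}\sum_{i=1}^n\min\big\{n^{-\gamma}(g_b(X_i)/Y_i)^+,1\big\}.
\end{align*}
By \eqref{eq:a}, $\E S_n(b)=s_n(b)+O(n^{-\alpha\gamma})$, where
\[
s_n(b)=\gamma h(b)\log n-\Ent(b)+\E(q_+g_b^++q_-g_b^-).
\]
By \eqref{eq:c}, the variance of $S_n(b)$ is $O(n^{\gamma-1})$. Chebyshev's
inequality and a union bound show that $S_n-s_n\to0$ in probability, uniformly
on a net of mesh $(\log n)^{-2}$ with $O((\log n)^{2k})$ points. This extends
to the whole ball. Indeed $S_n$ is $O_P(\log n)$-Lipschitz by \eqref{eq:log},
$s_n+\Ent$ is $O(\log n)$-Lipschitz, and $\Ent$ is uniformly continuous. Using
the analogue of \eqref{eq:linear} for $q_\pm$, we obtain, uniformly on the
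ball,
\begin{equation}\label{eq:expansion}
Q_n(b)=D(b)\log n+\Ent(b)-b^Tv+U_n(b)+o_P(1).
\end{equation}

Let us show that $U_n$ is tight. Fix $\epsilon>0$ and put
$\zeta_i=\I_{n|Y_i|>\epsilon}/(n|Y_i|)$. Let $\overline U_n(b)$ be
$\sum_i\zeta_i\,r(g_b(X_i))$ minus its mean. With probability at least
$1-4A\epsilon$, all the indicators equal one. On this event, \eqref{eq:b}
gives
\[
U_n(b)=\overline U_n(b)+N(b)\big(\log(1/\epsilon)-1\big)+o(1),
\]
uniformly on the ball. After symmetrization, and conditionally on the data,
$\overline U_n$ is sub-Gaussian for the metric
$\|b-b'\|(\sum_i\zeta_i^2\|\varphi(X_i)\|^2)^{1/2}$. The last sum has
expectation $O(1/\epsilon)$ by \eqref{eq:c}. Dudley's entropy bound
\cite[Lemma 2.3.1 and Corollary 2.2.8]{vdvw} gives, for $s\le\rho$ and with
$C$ independent of $n$,
\[
\E\sup_{\|b-b'\|\le s}|\overline U_n(b)-\overline U_n(b')|
\le\frac{C}{\sqrt\epsilon}\int_0^s\sqrt{k\log(3\rho/t)}\,dt.
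\]
Letting $s\to0$ and then $\epsilon\to0$ proves asymptotic equicontinuity. As
$U_n(0)=0$, tightness follows.

Together with \eqref{eq:stable}, this shows that $(U_n,\Lambda_n(\xi))$
converges in distribution to a pair $(U,W)$ with $U$ continuous. For
$b\in\Cone$, \eqref{eq:stable} and \eqref{eq:sign} give
$\Lambda_n(r(g_b)-b^T\xi)\to0$ in probability. Thus $U(b)=b^TW$ on $\Cone$,
and the claim follows from \eqref{eq:expansion}.

\emph{Proof of the claim for $\gamma=1$.} Here $D=0$, and the second
expression in \eqref{eq:psi} gives
\[
Q_n(b)=\sum_{i=1}^n\Big(\frac{b^T\varphi(X_i)}{nY_i}-1\Big)^+
-b^T\sum_{i=1}^nw(Y_i)\frac{\varphi(X_i)}{nY_i}.
\]
By \eqref{eq:hyp}, $n\PP(X\in I,\ 0<\pm nY\le s)\to s\,\E(p_\pm\I_I)$ for
every measurable $I$ and $s>0$. For fixed $R$, the points
$(\varphi(X_i),nY_i)$ with $n|Y_i|\le R$ therefore converge in distribution to
the finitely many points $(\varphi(x_j),y_j)$ with $|y_j|\le R$. Their
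contribution to $Q_n$ converges accordingly.

The other points add to the second sum a vector with mean $v+o(1)$, by
\eqref{eq:b} and $\mu=0$, and with variance $O(1/R)$, by \eqref{eq:c}. They
affect the first sum on $\{\|b\|\le\rho\}$ only if
$R<n|Y_i|<\rho\|\varphi(X_i)\|$ for some $i$. This has probability at most
$4A\rho\,\E(\|\varphi\|\I_{\rho\|\varphi\|>R})$. Letting $n\to\infty$ and then
$R\to\infty$ proves the claim.
\end{proof}

Consider the MAPE with a positive target and a model with an intercept. Then
$\gamma=\frac12$, $\Cone$ is the cone of models that are nonnegative on
$\{p>0\}$, and $\sqrt n\,\widehat b_n$ converges to the minimizer on this cone
of $\E(p\,g_b\log g_b)+b^T(W-v)$. For a constant model and $Y$ uniform on
$[0,1]$, this reads $\sqrt n\,\widehat b_n\to e^{-S/2}$, where $S$ is the
stable limit of $\frac1n\sum_iY_i^{-1}-\log n$.

\section{Effects of complexity on the collapse}\label{sec:vc}
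We now consider arbitrary classes of models, which may depend on $n$. From
here on we assume that
\begin{equation}\label{eq:lower}
p(X)\ge p_0>0\quad\text{almost surely}.
\end{equation}
The relevant exponent is that of the whole space $L^1(\PP_X)$. Testing the
definition on signed indicator functions gives
\begin{equation}\label{eq:gammastar}
\gamma_*=\gamma(L^1(\PP_X))=\operatorname*{ess\,inf}
\min\Big\{\frac{(1-\tau)p}{p_+},\frac{\tau p}{p_-}\Big\}.
\end{equation}
For $0<\eta\le1$, let $\omega(\eta)=\eta^{\gamma_*}$ if $\gamma_*<1$, and
$\omega(\eta)=\eta\log(e/\eta)$ if $\gamma_*=1$. We measure the size of a
model by
\[
\delta(g)=\E\min(|g(X)|,1).
\]
As in \cite{source}, we measure the complexity of a class $G$ by the
VC-dimension of the class $H^+(G,l_\tau)$ of indicators of the sets
$\{(x,y,s):y\neq0,\ s\le l_\tau(g(x),y)\}$, $g\in G$. Classes are assumed to
be pointwise separable, so that suprema are measurable.

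\begin{theorem}\label{thm:vc}
Assume \eqref{eq:hyp} and \eqref{eq:lower}. There is a constant $C$, depending
only on $A,\alpha,p_0,\tau$ and $\gamma_*$, such that for $1\le V\le n$ and
every class $G$ with $VC_{dim}(H^+(G,l_\tau))\le V$,
\[
\E\sup_{g\in G}\big(\Delta_n(g)+\delta(g)\big)^+\le C\,\omega(V/n).
\]
\end{theorem}

The bound is not restricted to ERM. For the MAPE, it shows that every model of
$G$ whose training error is at most $100\%$ has size $O_P(\omega(V/n))$. We
prove it in Section \ref{sec:proofvc}, after two lemmas.

\subsection{Truncation of the loss}
Only a lower bound on the empirical risk is needed, so the loss may be
truncated from above. The same observation is at the root of the small-ball
method \cite{mendelson}. Here the level must depend on $y$ to avoid a spurious
logarithm. Let $\eta=V/n$ and $\theta=1-\gamma_*$, and for $K\ge1$ put
\[
M(y)=K\big(\min\{1,\max(|y|,\eta)\}\big)^{-\theta},\qquad
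\psi_M(t,y)=\min\{\psi(t,y),M(y)\}.
\]

\begin{lemma}\label{lem:mean}
There are $K$ and $C$, depending only on the parameters listed in Theorem
\ref{thm:vc}, such that for almost all $x$ and all $t\in\R$,
\[
\E(\psi_M(t,Y)\mid x)\ge2\min(|t|,1)-C\eta^{\gamma_*}.
\]
\end{lemma}
\begin{proof}
We may take $t>0$, by the symmetry $(t,Y,\tau)\mapsto(-t,-Y,1-\tau)$. Then
\[
\psi_M(t,y)\ge(1-\tau)\min\{t/|y|,M(y)\}-\min\{(t/y)^+,1\}.
\]
Below, $C_0$ depends only on $A$ and $\alpha$. If $t\ge1$, the first minimum
is at least $\min\{1/|y|,K\}$. By \eqref{eq:a}, the conditional mean is then
at least $(1-\tau)p_0\log K-C_0$.

If $t<1$, let $s=\max(t,\eta^{\gamma_*})$ and $M_t=Ks^{-\theta/\gamma_*}$. For
$|y|\le s^{1/\gamma_*}$ we have $M(y)\ge M_t$. For $|y|>s^{1/\gamma_*}$ we
have $t/|y|\le|y|^{-\theta}\le M(y)$. In both cases the first minimum is at
least $\min\{t/|y|,M_t\}$. Using \eqref{eq:a} and
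$p_+\le(1-\tau)p/\gamma_*$, we get
\begin{align*}
\E(\psi_M(t,Y)\mid x)&\ge(1-\tau)M_t\,m(t/M_t|x)-m_+(t|x)\\
&\ge(1-\tau)\,p\,t\Big(\log K-\frac{\theta}{\gamma_*}\log\frac st\Big)-C_0t.
\end{align*}
As $t\log(s/t)\le\eta^{\gamma_*}$, it suffices to choose $K$ such that
$\min(\tau,1-\tau)\,p_0\log K\ge C_0+2$.
\end{proof}

\subsection{Uniform deviations}\label{sec:proofvc}
Let $P$ and $P_n$ denote the distribution of $Z=(X,Y)$ and the empirical
measure. The next lemma is a version of the offset Rademacher bound of Liang,
Rakhlin and Sridharan \cite{offset} that keeps track of the support.

\begin{lemma}\label{lem:offset}
Let $\mathcal F$ be a class of functions with values in $[-M,M]$ that vanish
outside a set $\Omega$, and whose subgraphs over $\Omega$ have VC-dimension at
most $V$, where $V\geq1$. For $0<\epsilon\le1$ and an absolute constant $C$,
\[
\E\sup_{f\in\mathcal F}\Big((P-P_n)f-\frac\epsilon MPf^2\Big)^+
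\le\frac{CMV}{\epsilon n}\log\Big(e+\frac{nP(\Omega)}V\Big).
\]
\end{lemma}
\begin{proof}
We take $M=1$, and handle the positive part by adding the null function to
$\mathcal F$. With $\tilde f=f-\frac\epsilon2f^2$, we have
\[
(P-P_n)f-\epsilon Pf^2=(P-P_n)\tilde f-\tfrac\epsilon2(P+P_n)f^2.
\]
Symmetrization with a second sample and independent random signs $\sigma_i$
bounds the expectation by
\[
\frac2n\,\E\sup_f\sum_{i=1}^n\big(\sigma_i\tilde f(Z_i)-\tfrac\epsilon2f(Z_i)^2\big).
\]
Condition on the sample and let $n_\Omega$ be the number of its points in
$\Omega$. By Haussler's bound \cite[Theorem 2.6.7]{vdvw}, $\mathcal F$ has a
cover of radius $s=V/(V+n_\Omega)$, for the empirical $L^1$ norm on those
points, with at most $(C/s)^{2V}$ elements. Each summand is $3$-Lipschitz in
$f(Z_i)$, so passing to the cover costs at most $3n_\Omega s\le3V$.

For a fixed $f$, since $|\tilde f|\le\frac32|f|$, the exponential of
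$4\epsilon/9$ times the sum has conditional expectation at most one. The
expected maximum over the cover is thus at most
$\frac{9}{4\epsilon}\,2V\log(C/s)$. Jensen's inequality in $n_\Omega$
concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vc}]
Let $f_g(x,y)=\psi_M(g(x),y)$. These functions are obtained from
$l_\tau(g(x),y)$ by subtracting a fixed function and taking the minimum with
another one. Their subgraphs therefore have VC-dimension at most $V$. Also
$|f_g|\le\min\{|g(x)|/|y|,M(y)\}$. As $\Delta_n(g)\le-P_nf_g$, Lemma
\ref{lem:mean} gives
\begin{equation}\label{eq:reduction}
\Delta_n(g)+\delta(g)\le(P-P_n)f_g-\delta(g)+C\eta^{\gamma_*}.
\end{equation}

If $\gamma_*=1$, then $M(y)=K$, and $Pf_g^2\le C\delta(g)$ by \eqref{eq:c}. We
conclude by applying Lemma \ref{lem:offset} on the whole space, with a small
constant $\epsilon$.

If $\gamma_*<1$, let $J$ be the smallest positive integer with $2^J\eta\ge1$.
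We split the space into $\Omega_0=\{|y|\le\eta\}$, the shells
$\Omega_j=\{2^{j-1}\eta<|y|\le2^j\eta\}$ for $1\le j<J$, and
$\Omega_J=\{|y|>2^{J-1}\eta\}$. For all $j$,
$\PP(\Omega_j\mid x)\le4A2^j\eta$. Put $f_{g,j}=f_g\I_{\Omega_j}$. For $j=0$,
\[
\E\sup_g|(P-P_n)f_{g,0}|\le2K\eta^{-\theta}P(\Omega_0)\le8AK\eta^{\gamma_*}.
\]
For $j\ge1$, $|f_{g,j}|$ is bounded by $M_j=K(2^{j-1}\eta)^{-\theta}$ and by
$|g(x)|/(2^{j-1}\eta)$. Since $2^{j-1}\eta\le1$, it follows that
\[
M_j^{-1}Pf_{g,j}^2\le P|f_{g,j}|\le8A\,\E\min(|g|,K)\le8AK\delta(g).
\]
With $\epsilon_j=1/(16AKj^2)$, we thus have
$\sum_{j\ge1}\epsilon_jM_j^{-1}Pf_{g,j}^2\le\delta(g)$. Applying Lemma
\ref{lem:offset} on each $\Omega_j$ gives
\begin{align*}
\E\sup_g\Big(\sum_{j=1}^J(P-P_n)f_{g,j}-\delta(g)\Big)^+
&\le C\sum_{j=1}^Jj^2M_j\,\eta\log(e+4A2^j)\\
&\le C'\eta^{\gamma_*}\sum_{j\ge1}j^32^{-j\theta}.
\end{align*}
The series converges because $\theta>0$, and \eqref{eq:reduction} gives the
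result.
\end{proof}

\subsection{Optimality of the bound}
We now show that the rate cannot be improved, even for a fixed distribution.
The second hypothesis below holds automatically if $p_+=p_-$, if $p_-=0$, or
if $\gamma_*=1$.

\begin{prop}\label{prop:sharp}
In the setting of Theorem \ref{thm:vc}, assume that $\PP_X$ has no atom and
that the infimum in \eqref{eq:gammastar} is reached on a set of positive
probability. There is $c>0$ such that, for all integers $1\le V\le cn$, some
finite class $G$ contains $0$, satisfies $VC_{dim}(H^+(G,l_\tau))\le V$, and
has
\[
\E\Delta_n(\widehat g)\ge c\,\omega(V/n),\qquad
\E\delta(\widehat g)\ge c\,\omega(V/n)
\]
for every empirical risk minimizer $\widehat g$ over $G$.
\end{prop}
\begin{proof}
Given disjoint cells $I_1,\dots,I_J\subset\R^d$ and $t\in(0,1]$, let $G$
consist of the functions equal to $t$ on at most $V$ cells and to $0$
elsewhere. The loss at $(x,y)$ depends on $g$ only through whether the cell of
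$x$ is selected. The points of a shattered set must therefore lie in distinct
cells that can be selected together, so the VC-dimension is at most $V$. The
gain is additive over the selected cells. Below, $\eta=V/n$ is small.

\emph{The case $\gamma_*<1$.} By symmetry, we may assume that
$(1-\tau)p=\gamma_*p_+$ on a set of probability $\pi_0>0$. Divide this set
into $J=V$ cells of equal probability. Put $s=\eta/(16A)$ and
$t=(s/K)^{\gamma_*}$, with $K\geq1$ to be chosen. Once $K$ is fixed, $t\ge s$
for small $\eta$. The function
\[
\tilde\psi(y)=(1-\tau)\frac ts\min\{s/|y|,1\}-\min\{(t/y)^+,1\}
\]
equals $\psi(t,y)$ for $|y|>s$, and its absolute value is at most
$\frac ts\min\{s/|y|,1\}$. By \eqref{eq:a} and \eqref{eq:c}, for $x$ in a cell
and with $C$ independent of $K$,
\[
\E(\tilde\psi(Y)\mid x)\le t\big(C-(1-\tau)p_0\log K\big),\qquad
\E(\tilde\psi(Y)^2\mid x)\le Ct^2/s.
\]
Hence $\sum_i\I_{X_i\in I_j}\tilde\psi(Y_i)$ has mean at most
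$\pi_0(t/\eta)(C-(1-\tau)p_0\log K)$ and standard deviation $O(t/\eta)$. For a
large constant $K$, it is below $-t/\eta$ with probability at least $\frac34$.

The cell contains an observation with $|Y_i|\le s$ with probability at most
$4As/\eta=\frac14$. So, with probability at least $\frac12$, it has a gain of
at least $t/V$. A minimizer selects all the cells with a positive gain and
none with a negative gain. Therefore $\E\Delta_n(\widehat g)\ge t/2$ and
$\E\delta(\widehat g)\ge\pi_0t/2$.

\emph{The case $\gamma_*=1$.} Now \eqref{eq:gammastar} forces
$p_+=(1-\tau)p\ge(1-\tau)p_0$. By \eqref{eq:hyp}, there are constants
$t\le\frac12$ and $c_0>0$ such that $\PP(t<Y\le2t\mid x)\ge c_0$. An
observation in this range has $\psi(t,Y)\le-\tau/2$. Let
$\ell=\lfloor c_1\log(1/\eta)\rfloor$, where $c_1\log(2e^2/c_0)=\frac12$.
Divide $\R^d$ into $J=\lceil n/\ell\rceil$ cells of equal probability.

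Call a cell good if it contains exactly $\ell$ observations, all with
$t<Y_i\le2t$. This has probability at least
\[
\binom n\ell\Big(\frac{c_0}J\Big)^\ell\Big(1-\frac1J\Big)^n
\ge\Big(\frac{c_0}{2e^2}\Big)^\ell\ge\sqrt\eta.
\]
The expected number of good cells is thus at least $V/(\ell\sqrt\eta)\ge2V$.
By the multinomial formula, the probability that two given cells are good is
at most $(1-1/J)^{-2\ell}\le2$ times the product of their probabilities. The
Paley--Zygmund inequality then gives at least $V$ good cells with probability
at least $\frac1{12}$.

On this event, $\Delta_n(\widehat g)\ge\tau\ell\eta/2$. Moreover $\widehat g$
selects $V$ cells, as one could otherwise add a good cell to it. Hence
$\delta(\widehat g)=tV/J\ge t\ell\eta/2$. Both quantities are nonnegative
outside this event, which ends the proof.
\end{proof}

\section{Collapse of MAPE kernel regression}\label{sec:kernel}
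Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian
kernel $\exp(-\|x-x'\|^2/(2\varsigma^2))$ on $\R^d$, with a fixed width
$\varsigma$. The kernel method of \cite{source} returns
$\widehat g_n=\widehat f_n+\widehat c_n$, where\footnote{These are the weights
$1/|y_i|$ with which the method is defined in \cite{source}. The quadratic
programs derived there correspond to weights $1/y_i^2$, which we do not study.}
\[
(\widehat f_n,\widehat c_n)\in\arg\min_{f\in\mathcal H,\ c\in\R}
\widehat L_n(f+c)+\lambda_n\|f\|_{\mathcal H}^2.
\]

\begin{theorem}\label{thm:kernel}
Assume \eqref{eq:hyp} and \eqref{eq:lower}, and let $X$ be bounded with a
Lebesgue density. Let $\lambda_n$ be chosen in $[n^{-\beta},\beta]$, possibly
from the data, for some fixed $\beta>0$. Then, for every closed ball
$\Ball\subset\R^d$ of positive radius,
\[
\sup_{x\in\Ball}|\widehat g_n(x)|=n^{-\gamma_*+o_P(1)}
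\qquad\text{and}\qquad
\Delta_n(\widehat g_n)=n^{-\gamma_*+o_P(1)}.
\]
\end{theorem}
\begin{proof}
Comparison with the null model gives $\Delta_n(\widehat g_n)\ge0$ and
$\|\widehat f_n\|_{\mathcal H}^2\le n^\beta$. Let $\Ball_0$ be a ball that
contains $\Ball$ and the support of $X$.

\emph{Polynomial approximation.} By the reproducing property, the derivatives
of order $\kappa$ of $f\in\mathcal H$ along a unit vector are bounded by
\[
\|f\|_{\mathcal H}\,\varsigma^{-\kappa}\sqrt{(2\kappa-1)!!}
\le\|f\|_{\mathcal H}\big(\sqrt{2\kappa}/\varsigma\big)^\kappa.
\]
Let $\pi_n$ be the Taylor polynomial of $\widehat g_n$ of degree $\kappa-1$ at
the center of $\Ball_0$, with
$\kappa=\lceil(\beta+5)\log n/\log\log n\rceil$. For large $n$,
\begin{equation}\label{eq:taylor}
\sup_{\Ball_0}|\widehat g_n-\pi_n|\le n^{\beta/2}(C/\sqrt\kappa)^\kappa\le n^{-2}.
\end{equation}

The Brudnyi--Ganzburg inequality \cite{bg} states that a polynomial $\pi$ of
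degree at most $\kappa$ satisfies
$\sup_{\Ball_0}|\pi|\le(4d\,|\Ball_0|/|I|)^\kappa\sup_I|\pi|$ for every
$I\subset\Ball_0$ with Lebesgue measure $|I|>0$. As $\kappa=o(\log n)$, we
deduce from \eqref{eq:taylor} that, for each $c>0$,
\begin{equation}\label{eq:remez}
\sup_{\Ball_0}|\widehat g_n|\le n^{o(1)}\Big(\sup_I|\widehat g_n|+n^{-2}\Big)
\quad\text{uniformly over }|I|\ge c.
\end{equation}

\emph{Upper bounds.} Let $G$ be the space of polynomials of degree less than
$\kappa$, whose dimension is at most $\kappa^d$. The set
$\{s\le l_\tau(g(x),y)\}$ is the union of $\{(1-\tau)(g(x)-y)\ge s|y|\}$ and
$\{\tau(y-g(x))\ge s|y|\}$. Each of these two families consists of
nonnegativity sets of a vector space of dimension at most $\kappa^d+1$. Hence
$VC_{dim}(H^+(G,l_\tau))=O(\kappa^d)$. We apply Theorem \ref{thm:vc} to
$\pi_n\in G$, and use \eqref{eq:taylor} and \eqref{eq:log} to return to
$\widehat g_n$. This gives
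\[
\Delta_n(\widehat g_n)+\delta(\widehat g_n)
=O_P\big(\omega(\kappa^d/n)+n^{-2}\log n\big)\le n^{-\gamma_*+o_P(1)}.
\]
When $\delta(\widehat g_n)<\frac12$, the set
$I=\{x\in\Ball_0:|\widehat g_n(x)|\le2\delta(\widehat g_n)\}$ has
$\PP_X(I)\ge\frac12$, by Markov's inequality. By absolute continuity, $|I|$ is
then bounded below by a positive constant. Now \eqref{eq:remez} gives
$\sup_{\Ball_0}|\widehat g_n|\le n^{-\gamma_*+o_P(1)}$.

\emph{Lower bounds.} Let $\epsilon>0$. The space $\mathcal H$ is dense in
$L^1(\PP_X)$ \cite[Theorem 4.63]{sc}, on which $N$ and $h$ are continuous. So
there is $f_0\in\mathcal H$ with $h(f_0)>0$ and
$\gamma_0=\gamma(\R f_0)\le\gamma_*+\epsilon$. Let $\widehat b_n$ minimize
$\widehat L_n(bf_0)$ over $b\in\R$. By optimality of $\widehat g_n$,
\[
\Delta_n(\widehat g_n)\ge\Delta_n(\widehat b_nf_0)
-\beta\,\widehat b_n^{\,2}\,\|f_0\|_{\mathcal H}^2.
\]
By Theorem \ref{thm:linear}, $n^{\gamma_0}\Delta_n(\widehat b_nf_0)$ has an
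almost surely positive limit in distribution, while the last term is
$O_P(n^{-2\gamma_0})$. Thus $\Delta_n(\widehat g_n)\ge n^{-\gamma_*-2\epsilon}$
with probability tending to one.

Finally, $\Delta_n(\widehat g_n)\le O_P(\log n)\sup_{\Ball_0}|\widehat g_n|$
by \eqref{eq:log}. This gives the lower bound on $\Ball_0$, and
\eqref{eq:remez} with $I=\Ball$ transfers it to $\Ball$.
\end{proof}

Let us apply this result to the simulation model of \cite{source}. There $X$
is uniform on $[-1,1]$ and, given $X=x$, $Y$ is Gaussian with mean
$a+\sin(2\pi x)/(2\pi x)$ and standard deviation $0.1\,e^{1-x}$. All our
hypotheses hold, with $p_+=p_-$. For every translation $a$, the kernel MAPE
regression therefore converges uniformly to zero on $[-1,1]$, at the rate
$n^{-1+o(1)}$, and its training MAPE tends to $100\%$. The relative quantile
of level $0.9$ also converges to zero, at the rate $n^{-1/5+o(1)}$.

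This is compatible with the good fits reported in \cite{source} for $n=1000$
and large $a$. The density at zero is then extremely small, and our constants
grow exponentially with $1/p_0$. The theorem shows that such fits cannot
persist when $n$ grows and $a$ is fixed.

\section{Conclusion}
When the target has a positive density at zero, models fitted with the MAPE
converge to the null model at a polynomial rate. A single explicit exponent
governs this rate. It gives the exact normalization of linear models, the
optimal bound in terms of the VC-dimension, and the rate of Gaussian kernel
regression. The same holds for relative quantiles, whose exponent varies
continuously with the level even under Gaussian noise.

Two questions are left open. The first is to describe the onset of the
collapse, by letting the density at zero decrease with $n$. The second is to
identify the factor $n^{o(1)}$ in Theorem \ref{thm:kernel}, and to find out
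whether the rescaled kernel estimator has a limit distribution.

\end{document}
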